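# Empirical Bayes Regression with Many Regressors: The Cost of Choosing the Components While Dominating Least Squares

Claude

*Autonomous unpublished manuscript*

We study in-sample prediction in a normal linear model whose centered design has rank $r\ge3$, with any number of regressors and $\nu\ge1$ degrees of freedom for error. The Bayes predictors of Srivastava and Kubokawa keep $m$ principal components intact, shrink the next ones with a ridge parameter $\lambda$, and discard those after the $q$-th. For every such design we construct a predictor that strictly dominates least squares and whose normalized risk is within $C(1+r/\nu)$ of that of the best pair $(m,\lambda)$ with $q=r$. Here $C$ is an absolute constant. If $q$ is also optimized, the bound becomes $C\{\log\log(16n_*)+r/\nu\}$, where $n_*$ is the largest number of prior signal variances lying within a factor of two of each other. This order in $n_*$ cannot be improved: even with known variance, every estimator has worst-case regret at least $(4-o(1))\log\log n_*$ as $n_*\to\infty$.

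*Key words and phrases:* Aggregation, dominance, empirical Bayes method, lower bound, oracle inequality, principal component regression, ridge regression.

## 1 Introduction

Consider the model
$$y=\beta_0\mathbf 1_n+X\beta+e,\qquad e\sim\mathcal N_n(0,\sigma^2I_n),$$
where the $n\times p$ matrix $X$ is centered and has rank $r$, and $p$ may be much larger than $n$. Write its singular value decomposition as $X^t=ADF$, with $D=\operatorname{diag}(d_1,\dots,d_r)$ and $d_1\ge\dots\ge d_r>0$. Put $Z=Fy$ and $\theta=DA^t\beta$, and let $s$ be the residual mean square. Then, independently,
$$Z\sim\mathcal N_r(\theta,\sigma^2I_r),\qquad \nu s/\sigma^2\sim\chi^2_\nu,\qquad \nu=n-r-1 .$$
We assume $\nu\ge1$ unless $\sigma^2$ is known, in which case we put $s=\sigma^2$ and $\nu=\infty$.

The least squares estimator of $\theta$ is $Z$. Fix $c\ge0$ and let $b_i=d_i^c$. The prior of Srivastava and Kubokawa (2005), who take $c=0$ or $2$, gives $\theta_i$ the variance $\sigma^2\lambda b_i$. With $t=1/\lambda$ and coordinatewise products, it leads to the estimators $Z-wZ$, where
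$$w_i(m,q,t)=\begin{cases}0,& i\le m,\\ t/(t+b_i),& m<i\le q,\\ 1,& i>q,\end{cases}\qquad 0\le m\le q\le r,\quad 0\le t\le\infty. \tag{1.1}$$
We write $q$ for the number of retained components to distinguish it from the rank.

For $q=r$ and fixed $m$, those authors estimate $\lambda$ from a moment equation involving a constant $a$. They prove dominance over least squares when
$$0<a\le 2\Big\{\sum_{i>m}(d_r/d_i)^c-2\Big\}. \tag{1.2}$$
For many ill-conditioned designs no such $a$ exists when $c=2$. In their data analysis, $m$ and $q$ are chosen by hand. We ask how close a predictor can come to the best member of (1.1), and whether it must give up dominance to do so.

Dominating ridge-type estimators were developed by Strawderman (1978), Casella (1980), Shinozaki and Chang (1993), and Maruyama and Strawderman (2005). George and Oman (1996) applied the multiple shrinkage of George (1986) to the choice of principal components.

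Another line of work bounds the *regret*, which is the excess risk over the best member of a family, in units of $\sigma^2$. See Kneip (1994), Leung and Barron (2006), and Dai, Rigollet, Xia and Zhang (2014). The closest result is that of Bellec and Yang (2020). With known variance, they show that Q-aggregation has bounded regret over a totally ordered family, and regret $O(\log J)$ over a union of $J$ such families. The family (1.1) is not totally ordered, even for $q=r$. Treating it as such a union gives $O(\log r)$, with no guarantee of dominance.

We find that the two cut points behave differently. Suppose that the variance is known or $\nu\ge r$. Then choosing $(m,\lambda)$ has bounded cost, while choosing $(m,q,\lambda)$ has a cost of order $\log\log n_*$ for large $n_*$, where
$$n_*=\max_{x>0}\#\{i:x\le b_i\le 2x\}.$$
Both orders are attained by predictors that dominate least squares.

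Section 2 defines the estimators and Section 3 states their properties. Sections 4 and 5 contain examples and remarks. The proofs are in the Appendix.

## 2 Aggregated Empirical Bayes Estimators

Let $r\ge3$. We write $|\cdot|$ for the Euclidean norm, $\operatorname{tr}w=\sum_iw_i$, and $1_I$ for the indicator vector of an index set $I$.

### 2.1 The common form

Let $\mathcal C\subset[0,1]^r$ be a set of candidates with a penalty $\operatorname{pen}\ge0$. For a probability measure $\pi$ on $\mathcal C$, put $g_\pi=\int wZ\,d\pi$. Following Dai et al. (2014), let $\hat\pi$ maximize
$$\int\Big\{2s\operatorname{tr}w-|wZ|^2-\operatorname{pen}(w)+\tfrac12|wZ-g_\pi|^2\Big\}\,d\pi(w), \tag{2.1}$$
and set $g_1=g_{\hat\pi}$. Our sets $\mathcal C$ are finite unions of compact pieces, on each of which the penalty is continuous. A vector belonging to two pieces is treated as two candidates. The maximum is therefore attained. The criterion is a linear functional of $\pi$ minus $|g_\pi|^2/2$, so $g_1$ is unique.

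We combine $g_1$ with a dyadic block James–Stein rule of the kind used by Donoho and Johnstone (1995). Going down from index $r$, form consecutive blocks of sizes $8,16,32,\dots$, and add any remainder to the last complete block. If $r<8$, use a single block. Let $Z_{(h)}$ be the $h$-th block of $Z$ and $n_h$ its size. Define
$$\psi_{(h)}=\frac{(n_h-2)Z_{(h)}}{|Z_{(h)}|^2},\qquad Q=|\psi|^2,\qquad g_0=\frac{\nu}{\nu+2}\,s\,\psi .$$
Given $M\ge1$ and a sufficiently large absolute constant $K\ge16$, our estimator is
$$\hat\theta=Z-\alpha g_0-(1-\alpha)g_1,\qquad \alpha=\min\Big\{1,\;K\Big(\frac{M}{sQ}+\frac1\nu\Big)\Big\}. \tag{2.2}$$
For $r<8$ we take $\alpha=1$.

To describe the candidates, let
$$B_k=\{i:2^{j_k-1}<b_i\le2^{j_k}\},\qquad k=1,\dots,k_*,$$
be the nonempty dyadic *bands*, where $j_1<\dots<j_{k_*}$ are integers.

### 2.2 Aggregated ridge-principal component estimator (ARP)

Let $\mathcal U$ consist of the vectors $w(m,r,t)$ whose nonzero entries are all at least $1/3$. It contains $0$.

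Choose an integer $j_0$ with $2^{j_0}\le b_r/r$. For $0\le k<k_*$, put
$$m_k=\#\{i:b_i>2^{j_k}\},\qquad I_k=[2^{j_k-1},2^{j_{k+1}-1}].$$
Divide $I_k$ into *levels* $[t_{kl}/2,t_{kl}]$, where $t_{kl}=2^{j_{k+1}-1-l}$ and $0\le l<j_{k+1}-j_k$. Define
$$\mathcal U_k=\{w(m_k,r,t):t\in I_k\}\subset\mathcal U,$$
$$\mathcal V_{kl}=\{w(m,r,t)1_{[1,m_k]}:\ m\le m_k,\ t\in[t_{kl}/2,t_{kl}]\}.$$
The entries of $v\in\mathcal V_{kl}$ are at most $\min(1/2,2^{-l})$. Call $v$ *heavy* if $\operatorname{tr}v\ge l$, and *light* otherwise.

The light vectors can point in many nearly orthogonal directions, so we keep only a few. For each integer $a\ge1$, form a list $\mathcal L_{ka}$ as follows. For every level $l>a$ and every $t=2^{-x/l}t_{kl}$ with $x=1,\dots,l$, include the vector of $\mathcal V_{kl}$ with this $t$ and the largest $m$ for which the trace is at least $a$, if there is one. All members of the list have trace in $[a,a+1)$. From each nonempty list select
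$$\hat v_{ka}=\arg\min_{v\in\mathcal L_{ka}}\big\{|vZ|+\sqrt s\,2^{-l(v)/2}\xi_v\big\}. \tag{2.3}$$
Here $l(v)$ is the level of $v$, and the $\xi_v$ are standard Laplace variables, independent of each other and of the data. This perturbation is the Laplace mechanism of Dwork, McSherry, Nissim and Smith (2006). As in Dwork et al. (2015), it serves to limit selection bias.

The set $\mathcal C$ consists of $\mathcal U$ and, for each $k$, all sums $u+v$ with $u\in\mathcal U_k$ and $v$ either a heavy member of some $\mathcal V_{kl}$ or one of the $\hat v_{ka}$. If $l(v)\ge1$, put
$$\operatorname{pen}(u+v)=(s\operatorname{tr}v-8|vZ|^2)_+/288 .$$
All other penalties are zero. We define $\hat\theta^{ARP}$ to be (2.2) with $M=1$, averaged over the $\xi_v$.

### 2.3 Aggregated estimator with truncation (ART)

For $1\le k\le k_*$, let
$$\mathcal C_k=\{w(m,q,t):\ (m,q]\cap B_k\ne\emptyset,\ \ 2^{j_k-1}/n_*\le t\le2^{j_k}n_*\}.$$
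Let $\mathcal C$ be the union of these sets and $\{1_{(m,r]}:0\le m\le r\}$, with no penalty. We define $\hat\theta^{ART}$ to be (2.2) with $M=\log\log(16n_*)$.

## 3 The Predictors and Their Risk Properties

An estimator $\hat\theta$ gives the predictor $\hat y=\bar y+x^tAD^{-1}\hat\theta$. As in Copas (1983) and Srivastava and Kubokawa (2005), let the future regressor $x$ have mean zero and covariance $X^tX/n$. The prediction error is then
$$\sigma^2+\frac{\sigma^2}{n}\{1+R(\hat\theta)\},\qquad R(\hat\theta)=E|\hat\theta-\theta|^2/\sigma^2 .$$
Least squares has $R=r$. Write $R(m,q,t)$ for the risk of $Z-w(m,q,t)Z$.

The letter $C$ denotes absolute constants, which may change from line to line. In particular they do not depend on $n$, $p$, $X$ or the fixed exponent $c$.

**Theorem 3.1** *Let $r\ge3$ and $1\le\nu\le\infty$. For all $\beta$ and $\sigma^2$, we have $R(\hat\theta^{ARP})<r$ and*
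$$R(\hat\theta^{ARP})\le\min_{m,t}R(m,r,t)+C(1+r/\nu).$$

**Theorem 3.2** *Let $r\ge3$ and $1\le\nu\le\infty$. For all $\beta$ and $\sigma^2$, we have $R(\hat\theta^{ART})<r$ and*
$$R(\hat\theta^{ART})\le\min_{m,q,t}R(m,q,t)+C\{\log\log(16n_*)+r/\nu\}.$$

The next theorem applies to all estimators, whether or not they dominate least squares.

**Theorem 3.3** *For every $\delta>0$ there is $n_0(\delta)$ such that, for every design and $c\ge0$ with $n_*\ge n_0(\delta)$, every estimator $\hat\theta$ satisfies*
$$\sup_\beta\Big\{R(\hat\theta)-\min_{m,q,t}R(m,q,t)\Big\}\ge(4-\delta)\log\log n_* .$$
*This holds even when $\sigma^2$ is known.*

**Corollary 3.1** *Let $r\ge3$, and suppose that $\sigma^2$ is known or $\nu\ge r$. The following hold both among all estimators and among those that dominate least squares.*

(1) *The minimax regret for choosing $(m,\lambda)$, with $q=r$, is at most $C$.*

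(2) *For every design with $n_*$ above an absolute constant, the minimax regret for choosing $(m,q,\lambda)$ lies between $3\log\log n_*$ and $C\log\log n_*$.*

## 4 Examples

First consider the moment estimators with $m$ and $a$ fixed. Their correction $g=Z-\hat\theta$ satisfies $|g|^2\le as/(1+\hat\lambda b_r)$. Let $\theta_{m+1}\to\infty$ with the other coordinates zero. Then $\hat\lambda\to\infty$ and the risk tends to $r$, whereas $R(m+1,r,\infty)=m+1$. Their worst-case regret is thus at least $r-m-1$ for every design.

If $c=2$ and $d_i^2=2^{-i}$, no $a$ satisfies (1.2). Here $n_*=2$, so ART dominates least squares and has regret at most $C(1+r/\nu)$ over all three parameters.

If $c=0$, then $n_*=r$. If $c=2$ and $d_i^2=i^{-\kappa}$ with $\kappa>0$ fixed, then $n_*$ is of order $r$. In both cases Theorem 3.3 gives the lower bound $(4-o(1))\log\log r$.

## 5 Concluding Remarks

For the family (1.1), and with known variance or $\nu\ge r$, requiring dominance does not change the orders of regret in Corollary 3.1. No eigenvalue condition such as (1.2) is needed. The predictors that achieve this are mixtures and need not belong to the family themselves.

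The constructions are meant to establish what is attainable. Their constants are large, and we have not studied them numerically. We do not claim that the constant 4 is sharp, or that the term $r/\nu$ is optimal for each design. The upper bounds do not cover $r=n-1$ with unknown variance.

## 6 Appendix

Our estimators are scale equivariant, so we take $\sigma=1$. Put $\varepsilon=Z-\theta$ and $\omega_i=1+\theta_i^2$, and define
$$\|w\|^2=\sum_i\omega_iw_i^2=E|wZ|^2,\qquad G(w)=2\operatorname{tr}w-\|w\|^2,$$
$$\Gamma(g)=2\varepsilon^tg-|g|^2,\qquad N(w)=2\{\varepsilon^t(wZ)-\operatorname{tr}w\}.$$
Then $R(Z-g)=r-E\Gamma(g)$. Also $\Gamma(wZ)=2\operatorname{tr}w-|wZ|^2+N(w)$, which has mean $G(w)$ for fixed $w$. Since $\Gamma$ is concave, it suffices to analyze ARP before averaging over the $\xi_v$. Norms of random variables are written $\|\cdot\|_{L^j}$.

We shall use the elementary bound
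$$\log E\exp\{x(\varepsilon_i^2-1)+x'\varepsilon_i\}\le2x^2+x'^2\qquad(|x|\le1/4). \tag{6.1}$$

### 6.1 Three lemmas

Call $\mathcal A\subset[0,1]^r$ *regular* if the following holds for every choice of weights $\omega_i\ge0$ in $\|\cdot\|$. For $0<\eta\le1$, each subset of diameter at most $\rho$ can be covered by $C_0\eta^{-8}$ sets of diameter at most $\eta\rho$. Here $C_0$ is a large absolute constant. A *chain* is a set that is totally ordered coordinatewise.

**Lemma 6.1** *Chains in $[0,1]^r$, the sets $\{w(m,q,t):m\le q,\ t_0\le t\le2t_0\}$ with $t_0>0$, the set $\mathcal U$, and the sets $\mathcal U_k+\mathcal V_{kl}$ are regular.*

**Proof.** If $w^1\le\dots\le w^J$, then $\sum_j\|w^{j+1}-w^j\|^2\le\|w^J-w^1\|^2$. Hence $5\eta^{-2}$ sets suffice for a chain. This is the property of ordered families used by Bellec and Yang (2020).

Take a subset of the second family with diameter at most $\rho$, and fix a triple $(m,q,t)$ for each member. Let $m_\pm$ and $q_\pm$ be the extreme values that occur. Put $I=(m_-,m_+]$, $I'=(q_-,q_+]$, $f(t)=w(0,r,t)$ and $h(t)=1-f(t)$.

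On $I$, one member vanishes and another is at least $f(2t_0)/2$. Thus $\|f(2t_0)1_I\|\le2\rho$, and similarly $\|h(t_0)1_{I'}\|\le2\rho$. Any two members satisfy, in each coordinate,
$$|w-w'|\le f(2t_0)\,|1_{(m,r]}-1_{(m',r]}|+h(t_0)\,|1_{(q,r]}-1_{(q',r]}|+|f(t)-f(t')|\,1_{(m_-,q_+]} .$$
Each term is a difference within a chain. The first two chains have diameter at most $2\rho$. The third has diameter at most $5\rho$, as one sees by treating $I$, $I'$ and $(m_+,q_-]$ separately. Covering all three gives $C\eta^{-6}$ sets.

For $\mathcal U$ the same argument applies with $f(2t_0)$ replaced by $1$, since $\|1_I\|\le3\rho$ and $I'$ is empty. Finally, restricting to $[1,m_k]$ amounts to setting some weights to zero. Adding the chain $\mathcal U_k$ on the remaining coordinates costs a further factor $C\eta^{-2}$. ■

**Lemma 6.2** *Let $\mathcal A$ be regular and $w^\circ\in[0,1]^r$, both nonrandom. With $\Delta=w-w^\circ$, put*
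$$\Xi(\mathcal A,w^\circ)=\sup_{w\in\mathcal A}\Big\{|N(\Delta)|-\tfrac14|\Delta Z|^2+\tfrac18\|\Delta\|^2\Big\}.$$
*Then $E\exp\{c_0\Xi(\mathcal A,w^\circ)\}\le C$ for an absolute constant $c_0>0$.*

**Proof.** Treat the two signs of $N$ separately. The expression in braces becomes $Y(w)-\|\Delta\|^2/8$, where
$$Y(w)=\pm N(\Delta)-\tfrac14\sum_i\Delta_i^2(Z_i^2-\omega_i).$$
The increment $Y(w)-Y(w')$ is a linear combination of the $\varepsilon_i^2-1$ and $\theta_i\varepsilon_i$, with coefficients at most $3|w_i-w_i'|$ in absolute value. By (6.1),
$$\log Ee^{x\{Y(w)-Y(w')\}}\le18x^2\|w-w'\|^2\quad\text{if }|x|\max_i|w_i-w_i'|\le1/12. \tag{6.2}$$
Since $\omega_i\ge1$, the increment has subexponential norm at most $C\|w-w'\|$.

For a continuous process with such increments, the subexponential norm of the oscillation over a set is at most $C\int\log(1+P(\eta))\,d\eta$. Here $P$ is the packing number and the integral runs from zero to the diameter (van der Vaart and Wellner, 1996, Corollary 2.2.5). By regularity, the oscillation $O_v$ of $Y$ over the unit ball of $\mathcal A$ about any $v\in\mathcal A$ has bounded subexponential norm.

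Let $v$ range over a maximal 1-separated subset of $\mathcal A$, and put $\rho_v=\|v-w^\circ\|$. In the unit ball about $v$ we have $\|\Delta\|^2\ge\rho_v^2/2-1$. Since $Y(w^\circ)=0$, the Cauchy–Schwarz inequality and (6.2) bound the exponential moment of small order $x>0$ by
$$C\sum_ve^{-x\rho_v^2/16}\big(Ee^{2xY(v)}\,Ee^{2xO_v}\big)^{1/2}\le C\sum_ve^{(36x^2-x/16)\rho_v^2}.$$
At most $C(1+\rho)^8$ of these points have $\rho_v\le\rho$. The sum is therefore bounded for a small absolute $x=c_0$. ■

For a possibly random $w^\circ\in\mathcal C$, again with $\Delta=w-w^\circ$, define
$$\Omega(w^\circ)=\sup_{w\in\mathcal C}\Big\{|N(\Delta)|-\tfrac12|\Delta Z|^2-\operatorname{pen}(w)+\tfrac1{16}\|\Delta\|^2\Big\}_+ .$$

**Lemma 6.3** *Let $G^*=G^*(\theta)\le r$. Suppose that $\mathcal C$ contains $0$ with zero penalty, and that every candidate satisfies $w_i\le\frac32w_j$ for $i<j$. Suppose also that, for $\nu>16$ and each $\theta$, there is a possibly random $w^\circ\in\mathcal C$ such that*
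$$E\{\Gamma(w^\circ Z)-\operatorname{pen}(w^\circ)\}\ge G^*-C(1+r/\nu), \tag{6.3}$$
$$\|\Omega(w^\circ)\|_{L^2}+\|\Omega(0)\|_{L^2}\le CM. \tag{6.4}$$
*Then, for a large enough absolute constant $K$, the estimator* (2.2) *satisfies $R<r$ and $R\le r-G^*+C(M+r/\nu)$.*

**Proof.** *Step 1: the James–Stein part.* Put $\tilde s=\nu s/(\nu+2)$, so that $E\tilde s^2=E\tilde s$. Since $\alpha$ is nonincreasing in $s$, we have $E[\alpha\tilde s(\tilde s-1)\mid Z]\le0$. Since $\alpha$ is nondecreasing in each $|Z_{(h)}|$, we have $\psi^t\nabla\alpha\ge0$. Also $\operatorname{div}\psi=Q$. The identity of Stein (1981) now gives
$$E[\alpha\Gamma(g_0)]=E[2\tilde s(\alpha Q+\psi^t\nabla\alpha)-\alpha\tilde s^2Q]\ge E[\alpha\tilde sQ]>0. \tag{6.5}$$
If $r<8$ or $\nu\le K$, then $\alpha=1$ and $R<r\le8+Kr/\nu$, which proves the lemma in these cases. Assume from now on that $r\ge8$ and $\nu>K$.

Let $\bar Q=\sum_h(n_h-2)^2/E|Z_{(h)}|^2$, so that $0<\bar Q\le r$. By Jensen's inequality, $\bar Q/Q$ is at most a weighted average of the ratios $|Z_{(h)}|^2/E|Z_{(h)}|^2$. Hence $E(\bar Q/Q)\le1$. The Poisson mixture representation of the noncentral chi-square law gives $E|Z_{(h)}|^{-4}\le\min(3n_h^{-2},|\theta_{(h)}|^{-4})$. Hence $\|Q\|_{L^2}\le C\bar Q$.

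The independent events $Q\ge\bar Q/2$ and $s\ge1/2$ each have probability at least $1/2$. Put $H=M+\bar Q/\nu$. From (6.5), the definition of $\alpha$, and $1-\alpha\le sQ/(KM)$, we obtain
$$E[\alpha\Gamma(g_0)]\ge\frac{\min(\bar Q,KH)}{18},\qquad \bar Q\,E\alpha\le2KH,\qquad\|1-\alpha\|_{L^2}\le\min\Big(1,\frac{C\bar Q}{KM}\Big). \tag{6.6}$$

We have $n_1\le23$ and $n_{h+1}\le6n_h$. The sum of a candidate over block $h+1$ is therefore at most $9n_h\le12(n_h-2)$ times its minimum over block $h$. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}w\le23+12\,\bar Q^{1/2}\|w\|\qquad(w\in\mathcal C). \tag{6.7}$$

*Step 2: the aggregated part.* On the segment from $\hat\pi$ to the point mass at a candidate $w^\circ$, the criterion (2.1) is a quadratic with leading coefficient $-|g_1-w^\circ Z|^2/2$. Its value at $\hat\pi$ thus exceeds its value at the point mass by at least $|g_1-w^\circ Z|^2/2$. Combine this with the identities
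$$\Gamma(g_1)=\int\{\Gamma(wZ)+|wZ-g_1|^2\}\,d\hat\pi,\qquad\int|\Delta Z|^2d\hat\pi=\int|wZ-g_1|^2d\hat\pi+|g_1-w^\circ Z|^2 .$$
With $V=\Gamma(w^\circ Z)-\operatorname{pen}(w^\circ)$, we get
$$\begin{aligned}\Gamma(g_1)&\ge V+\int\Big\{N(\Delta)+\tfrac12|\Delta Z|^2+\operatorname{pen}(w)-2(s-1)\operatorname{tr}\Delta\Big\}d\hat\pi\\ &\ge V-\Omega(w^\circ)-\sup_{w\in\mathcal C}\Big\{2|s-1|\,|\operatorname{tr}\Delta|-\tfrac1{16}\|\Delta\|^2\Big\}.\end{aligned} \tag{6.8}$$
This holds for every outcome and every candidate $w^\circ$.

*Step 3: dominance.* Apply (6.8) with the candidate $0$. By (6.7),
$$-\Gamma(g_1)\le\Omega(0)+C|s-1|+C\bar Q(s-1)^2 .$$
The right side has $L^2$ norm at most $CH$. From (6.6) and $\nu>K$,
$$-E[(1-\alpha)\Gamma(g_1)]\le C\min\Big(H,\frac{\bar Q}{K}+\frac{\bar Q}{\nu}\Big)\le\frac{2C}{K}\min(KH,\bar Q),$$
where $C$ does not depend on $K$. By concavity,
$$r-R\ge E[\alpha\Gamma(g_0)]+E[(1-\alpha)\Gamma(g_1)].$$
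By (6.6), this is positive once $K>36C$.

*Step 4: regret.* Now use the $w^\circ$ of (6.3). Since $|\operatorname{tr}\Delta|\le\sqrt r\|\Delta\|$, the supremum in (6.8) is at most $16r(s-1)^2$. Also, by (6.7),
$$V\le2\operatorname{tr}w^\circ-\tfrac1{16}\|w^\circ\|^2+\Omega(0)\le C(1+\bar Q)+\Omega(0).$$
Consequently
$$r-R\ge EV-C(1+\bar Q)E\alpha-E\Omega(0)-E\Omega(w^\circ)-32r/\nu .$$
The conclusion follows from (6.3), (6.4) and (6.6). ■

### 6.2 Proof of Theorem 3.1

Members of $\mathcal U$ are nondecreasing. In a candidate $u+v$, each part is nondecreasing on its own coordinates, where $v_i\le1/2$ and $u_i\ge1/3$. So it remains to verify (6.3) and (6.4) for $\nu>16$, with $M=1$ and $G^*=\max_{m,t}G(w(m,r,t))$.

*Step 1: stability of the selections.* For $v\in\mathcal V_{kl}$, put $e_v=\big||vZ|-\|v\|\big|$. The function $|vZ|$ is $2^{-l}$-Lipschitz in $Z$, so Gaussian concentration gives $\|e_v\|_{L^4}\le C2^{-l}$. Define
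$$\Lambda_{ka}=s^{-1/2}\sum_{v\in\mathcal L_{ka}}2^{l(v)/2}e_v,\qquad \zeta_{ka}=\sum_{v\in\mathcal L_{ka}}\big(e_v+\sqrt s\,2^{-l(v)/2}|\xi_v|\big),$$
and $\Lambda_k=\sum_a\Lambda_{ka}$. The list $\mathcal L_{ka}$ has at most $l$ members of each level $l>a$, and no others. Hence
$$\|\Lambda_{ka}\|_{L^4}+\|\zeta_{ka}\|_{L^4}\le C2^{-a/4},\qquad\|\Lambda_k\|_{L^4}\le C. \tag{6.9}$$

Given $(Z,s)$, the joint density of the scores in (2.3) is at most $e^{\Lambda_{ka}}$ times the density obtained by replacing each $|vZ|$ by $\|v\|$. The latter density does not involve $Z$. Let $W\ge0$ be a function of $Z$, $s$ and the selections from some lists, and let $\Lambda$ be the sum of their $\Lambda_{ka}$. Then
$$E[e^{-\Lambda}W\mid s]\le\max E[W\mid s], \tag{6.10}$$
where on the right the selections are held at nonrandom values, over which the maximum is taken.

*Step 2: proof of (6.3).* Let $w(m,r,t)$ attain $G^*$. If it belongs to $\mathcal U$, take it as $w^\circ$. If $t<2^{j_0-1}$, its trace is at most one, so $G^*\le2$ and we take $w^\circ=0$.

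Otherwise it belongs to $\mathcal F_k=\mathcal U_k+\bigcup_l\mathcal V_{kl}$ for some $k$. Keep its part $u^*\in\mathcal U_k$, and let $v^*$ maximize $G$ over $\bigcup_l\mathcal V_{kl}$. Both $G$ and $\Gamma$ are additive over disjoint supports, so $G(u^*)+G(v^*)\ge G^*$. If $v^*$ has level $0$, take $w^\circ=u^*+v^*$, which has no penalty.

Suppose that $v^*$ has level $l\ge1$. Its parameter $t$ can then be increased within $I_k$. Optimality gives $\sum_iv_i^*(1-v_i^*)(1-\omega_iv_i^*)\le0$, and also $G(v^*)\ge G(0)=0$. Since $v_i^*\le1/2$, it follows that
$$\tfrac12\operatorname{tr}v^*\le\|v^*\|^2\le2\operatorname{tr}v^*. \tag{6.11}$$
For any candidate $u^*+v$, the inequalities $|vZ|^2\ge\|v\|^2/2-e_v^2$ and $(s-2)_+\le(s-1)^2$ give
$$\operatorname{pen}(u^*+v)\le r(s-1)^2+(\operatorname{tr}v-2\|v\|^2)_++e_v^2. \tag{6.12}$$
If $v^*$ is heavy, these bounds prove (6.3) for $w^\circ=u^*+v^*$. If it is light with $\operatorname{tr}v^*<2$, take $w^\circ=u^*$, which loses at most $4$.

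In the remaining case put $a=\lfloor\operatorname{tr}v^*\rfloor-1$, so that $1\le a<l$. Rounding the parameter $t$ of $v^*$ down to the grid of Section 2.2 lowers the trace by at most $\operatorname{tr}v^*/l<1$. Thus $\mathcal L_{ka}$ contains a vector that is coordinatewise at most $v^*$.

Write $\hat v=\hat v_{ka}$ and take $w^\circ=u^*+\hat v$. The construction of the list and (2.3) give
$$\operatorname{tr}v^*-2\le\operatorname{tr}\hat v\le\operatorname{tr}v^*,\qquad\max(|\hat vZ|,\|\hat v\|)\le\|v^*\|+\zeta_{ka}.$$
By (6.11), $\|v^*\|^2\le2(a+2)$. So (6.9) yields
$$E\{2\operatorname{tr}\hat v-|\hat vZ|^2\}\ge G(v^*)-C,\qquad E\|\hat v\|^2\le Ca .$$
Optimality of $v^*$ gives $\|\hat v\|^2\ge\|v^*\|^2-4$, and hence $\operatorname{tr}\hat v-2\|\hat v\|^2\le8$. Since $e_{\hat v}\le\zeta_{ka}$, (6.12) gives $E\operatorname{pen}(w^\circ)\le C(1+r/\nu)$.

It remains to bound $EN(\hat v)$. For fixed $v$ and $0<x\le1/8$, (6.1) gives $E\exp\{-xN(v)-8x^2\|v\|^2\}\le1$. By (6.10) and Jensen's inequality,
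$$-EN(\hat v)\le8xE\|\hat v\|^2+E\Lambda_{ka}/x .$$
For $x=1/(8a)$ the right side is at most $C$. This proves (6.3).

*Step 3: proof of (6.4).* Let $w^\circ$ be either $0$ or the vector chosen in Step 2.

Suppose that $w\in\mathcal F_k$ and $w'\in\mathcal F_{k'}$ with $k<k'$. On the bands $B_{k+2},\dots,B_{k'-1}$ we have $w_i\le1/3$ and $w_i'\ge1/2$. Hence $\|w-w'\|^2\ge(k'-k-2)/36$. Let $\mathcal F_{k^\circ}$ be one of these sets nearest to $w^\circ$. We may take $k^\circ$ nonrandom, because a random $w^\circ$ stays in one $\mathcal F_k$. By the triangle inequality,
$$\|w-w^\circ\|^2\ge(|k-k^\circ|-2)/144\qquad(w\in\mathcal F_k). \tag{6.13}$$

Each nonzero entry of $w^\circ$ equals $t^\circ/(t^\circ+b_i)$ for one of at most two values $t^\circ$. Call a level of $I_k$ *exceptional* if it is level $0$ or if it meets $[t^\circ/2,2t^\circ]$ for one of these values. There are at most nine exceptional levels.

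Let $v$ belong to any other level, with $v_i\neq0$. The odds $v_i/(1-v_i)$ are at most one, and they differ from the odds of $w_i^\circ$ by a factor of at least two. It follows that $|v_i-w_i^\circ|\ge v_i/3$. For a candidate $w=u+v$ we therefore have
$$\tfrac14|\Delta Z|^2+\operatorname{pen}(w)\ge\frac{|vZ|^2}{36}+\frac{s\operatorname{tr}v-8|vZ|^2}{288}=\frac{s\operatorname{tr}v}{288}. \tag{6.14}$$

Let $T_k$ be the largest of the following quantities:

- $\Xi(\mathcal U_k+\mathcal V_{kl},w^\circ)$, over the exceptional levels $l$;
- $\Xi(\mathcal U_k+\mathcal V_{kl},w^\circ)-sl/288$, over the other levels;
- $\Xi(\mathcal U_k+\hat v_{ka},w^\circ)-sa/288$, over the nonempty lists.

Heavy vectors have trace at least $l$, and $\operatorname{tr}\hat v_{ka}\ge a$. So (6.13) and (6.14) give, for an absolute constant $c_1>0$,
$$\Omega(w^\circ)\le\Xi(\mathcal U,w^\circ)_++\max_k\,(T_k+1-c_1|k-k^\circ|)_+ .$$
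Apply Lemma 6.2 with the selections held fixed, sum the two geometric series, and use (6.10). This gives
$$E[\exp(c_0T_k-\Lambda_k-\Lambda_{k^\circ})\mid s]\le C(1+1/s).$$
Together with (6.9), it implies $E(T_k)_+^4\le C$. The same argument gives $E\,\Xi(\mathcal U,w^\circ)_+^4\le C$. Using $(x-x')_+^2\le x_+^4/x'^2$ for $x'>0$, we conclude that
$$E\Omega(w^\circ)^2\le C+C\sum_{k\ne k^\circ}|k-k^\circ|^{-2}\le C .$$
Lemma 6.3 completes the proof. ■

### 6.3 Proof of Theorem 3.2

All candidates are nondecreasing, and $0$ is one of them. Let $w=w(m,q,t)$ maximize $G$ over the family (1.1). If $w\in\mathcal C$, then (6.3) holds with $w^\circ=w$.

Otherwise no $i\in(m,q]$ has $1/n_*\le t/b_i\le n_*$. So there is $i_0\in[m,q]$ such that $t/b_i<1/n_*$ on $(m,i_0]$ and $b_i/t<1/n_*$ on $(i_0,q]$. The definition of $n_*$ implies $b_{i+n_*}<b_i/2$. Hence, for $1\le x\le r-i_0$,
$$\sum_{i\le i_0}w_i\le2,\qquad w_{i_0+x}\ge\tfrac12,\qquad1-w_{i_0+x}\le n_*^{-1}2^{-\lfloor(x-1)/n_*\rfloor}.$$
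The vector $w1_{(i_0+x,r]}$ also belongs to (1.1). Optimality of $w$ therefore gives
$$\tfrac14\sum_{i_0<i\le i_0+x}\omega_i\le\sum_{i\le i_0+x}\omega_iw_i^2\le2\sum_{i\le i_0+x}w_i\le2(2+x).$$
Take $w^\circ=1_{(i_0,r]}$. Then
$$G(w)-G(w^\circ)\le4+2\sum_{i>i_0}(1-w_i)\omega_i\le4+\frac{16}{n_*}\sum_{j\ge0}2^{-j}\{2+(j+1)n_*\}\le C,$$
which proves (6.3).

For (6.4), put $L=\lceil\log_2n_*\rceil+2$. By Lemma 6.1, each $\mathcal C_k$ is a union of at most $2L$ regular sets, and the remaining candidates form a chain.

A member of $\mathcal C_k$ is at most $1/3$ on the bands numbered $k+L$ or more. It is at least $1/2$ on those numbered $k-L$ or less. As in (6.13), for each fixed $w^\circ$ there is thus $k^\circ$ such that $\|w-w^\circ\|^2\ge(|k-k^\circ|-2L)/144$ on $\mathcal C_k$. Lemma 6.2 now gives, for an absolute constant $c_2>0$,
$$Ee^{c_0\Omega(w^\circ)}\le C+CL\sum_ke^{-c_2(|k-k^\circ|-2L)_+}\le CL^2 .$$
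Hence $\|\Omega(w^\circ)\|_{L^2}\le C\log\log(16n_*)$ for every fixed candidate, including $0$. Lemma 6.3 completes the proof. ■

### 6.4 Proof of Theorem 3.3

We hide a weak signal at one of many scales. A similar device produces the iterated logarithm in adaptive testing (Spokoiny, 1996) and in piecewise constant isotonic regression (Gao, Han and Zhang, 2020). All limits below are as $n_*\to\infty$, uniformly over designs and estimators.

Fix $0<\eta<1$ and $\beta_0=0$. Choose $m$ so that $b_{m+1},\dots,b_{m+n_*}$ lie within a factor of two. Let $J$ be the largest integer with $J^J\le n_*$, so that $\log J\sim\log\log n_*$. Put $\mu^2=4(1-\eta)\log J$, and $q_j=m+J^j$ for $0\le j\le J$.

For $j\ge1$, let $\tau_{ji}=\lambda_jb_i$ on $(m,q_j]$ and $\tau_{ji}=0$ for $i>q_j$. Choose $\lambda_j$ so that $\sum_{i>m}\tau_{ji}^2=\mu^2$. Then
$$\tau_{ji}^2\le4\mu^2/J^j\le4\mu^2/J\to0. \tag{6.15}$$

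Draw $j$ uniformly from $\{1,\dots,J\}$. Given $j$, let the $\theta_i$ be independent and centered normal, with variance $T$ for $i\le m$ and $\tau_{ji}$ for $i>m$. Given $j$ and the data, the posterior mean of $(\theta_i)_{i>m}$ is
$$x_j=\big(\tau_{ji}Z_i/(1+\tau_{ji})\big)_{i>m}.$$
On these coordinates, $x_j$ is the estimator (1.1) with parameters $(m,q_j,1/\lambda_j)$. On the first $m$ coordinates that estimator has risk $m$, and the Bayes risk is $mT/(1+T)$. Writing $\hat x=(\hat\theta_i)_{i>m}$, we see that the supremum in the theorem is at least
$$E|\hat x-x_j|^2-m/(1+T). \tag{6.16}$$
Take $T=m$, so that the subtracted term is less than one.

The vectors $x_j'=x_j1_{(q_{j-1},q_j]}$ are mutually orthogonal. Given $j$, (6.15) shows that $E|x_j-x_j'|^2\le4\mu^2/J$. It also shows that $|x_j'|^2$ has mean $(1+o(1))\mu^2$ and variance $o(\mu^2)$. Hence, in probability,
$$|x_j'|/\mu\to1,\qquad|x_j-x_j'|/\mu\to0. \tag{6.17}$$

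Let $\varphi_j$ be the squared cosine of the angle between $\hat x$ and $x_j'$, with $\varphi_j=0$ if either vector vanishes. Then $\sum_j\varphi_j\le1$ and
$$|\hat x-x_j'|^2\ge(1-\varphi_j)|x_j'|^2. \tag{6.18}$$

Let $P_j$ be the law of the data given $j$, and let $P_0$ be the corresponding law with $\theta_i=0$ for all $i>m$. Under $P_j$, the log likelihood ratio
$$\log\frac{dP_j}{dP_0}=\frac12\sum_{i>m}\Big\{\frac{\tau_{ji}Z_i^2}{1+\tau_{ji}}-\log(1+\tau_{ji})\Big\}$$
has mean at most $\mu^2/4=(1-\eta)\log J$ and variance $\mu^2/2$. By Chebyshev's inequality, it exceeds $(1-\eta/2)\log J$ with probability at most $8/(\eta^2\log J)$. Therefore
$$\frac1J\sum_jE_{P_j}\varphi_j\le\frac{8}{\eta^2\log J}+J^{-\eta/2}E_{P_0}\sum_j\varphi_j\to0 .$$

By (6.17) and (6.18), $|\hat x-x_j|\ge(1-o(1))\mu$ with probability tending to one. So (6.16) is at least $(1-o(1))\,4(1-\eta)\log\log n_*$. Choosing $\eta<\delta/4$ completes the proof. ■
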